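# The Number of Particles Required by the Kernel Gain Function Approximation in the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the number $N$ of particles that the kernel method needs to approximate the gain function of the feedback particle filter. With a suitable normalization of the kernel, this number is the exponential of a mutual information. For every high-dimensional distribution satisfying a Poincaré inequality, there is a sharp transition at $\log N=I(X;X+\sqrt\epsilon\,\zeta)$, where $\epsilon$ is the bandwidth and $\zeta$ is standard Gaussian. Above it the algorithm returns its mean-field gain, and below it the algorithm returns zero. The proof rests on finite-sample bounds with absolute constants, valid for every distribution. For the original algorithm of Taghvaei, Mehta and Meyn, the exact threshold is computed for a class of distributions containing their numerical example, and it is exponentially larger. In that example, no choice of bandwidth lets either algorithm improve on the constant gain with subexponentially many particles.

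## I. Introduction

The question studied here is how many particles are needed by the kernel-based gain function approximation of [1]. The underlying nonlinear filtering model is

$$\text{Signal:}\qquad dX_t=a(X_t)\,dt+dB_t,$$
$$\text{Observation:}\qquad dZ_t=h(X_t)\,dt+dW_t,$$

with $X_t\in\mathbb R^d$, $Z_t\in\mathbb R$, and independent Wiener processes $B,W$. The feedback particle filter (FPF) [2] represents the posterior by $N$ equally weighted particles,

$$\text{FPF:}\qquad dX^i_t=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X_t^i)\circ\Big(dZ_t-\frac{h(X^i_t)+\hat h_t}{2}\,dt\Big).$$

At each time the gain is $\mathsf K=\nabla\phi$, where

$$\text{PDE:}\qquad-\nabla\cdot(\rho\nabla\phi)=(h-\hat h)\rho .$$

Here $\rho$ is the current posterior and $\hat h=\int h\,d\rho$. The gain has to be computed from the particles alone.

Replacing $\mathsf K$ by its mean gives the ensemble Kalman filter. This choice scales well with the dimension but is not consistent. The kernel method of [3], based on the diffusion map [4], is designed to recover the nonlinear gain. In [1] it was given a gain formula, called (G2), that tends to the constant gain as $\epsilon\to\infty$. Formal arguments there gave a bias of order $\epsilon$ and a sampling error of order $N^{-1/2}\epsilon^{-1-d/4}$.

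A rigorous bias estimate for bounded perturbations of a Gaussian, and convergence results as $N\to\infty$, followed in [5]. Propagation of chaos up to a stopping time is proved in [6]. More recent work gives error estimates for a Hermite–Galerkin gain [7], and eigenvalue bounds for graph Laplacians in terms of the smallest mass of a ball [8].

All of these are upper bounds. A main motivation for the FPF is the hope of avoiding the curse of dimensionality [9]. Upper bounds do not tell when the kernel method starts to work in high dimension, or whether it then improves on the constant gain. The contributions of this paper are as follows:

1. A new gain formula (G3) is introduced. Its mean-field bias never exceeds that of the constant gain, and it is exact in the linear Gaussian case at every bandwidth (Theorem 1).
2. For every distribution, the sampling error of (G3) is bounded in terms of the trace of its Markov matrix, with an absolute constant (Theorem 2).
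3. Under a Poincaré inequality, (G3) has a sharp threshold at the exponential of a mutual information (Theorem 3). This is the main result.
4. The exact threshold of (G2) is found for perturbations of a Gaussian, including the Gaussian mixture of [1] (Theorem 4).
5. When most coordinates are uninformative, both algorithms need exponentially many particles to beat the constant gain, whatever the bandwidth (Theorem 5).

Several ingredients come from other fields. The Markov operator behind (G3) is the proximal sampler [10]. Its spectral gap is known [11], [12], and related two-step kernels appear in [13]. The model for Theorem 3 is the sample size law for importance sampling of Chatterjee and Diaconis [14], and Lemma 3 is a standard random coding estimate; cf. [15]. Related transitions have been derived by methods of statistical physics for diffusion models [16] and kernel density estimators [17]. The linearization of kernel matrices when $N$ is proportional to $d$ is due to El Karoui [18].

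Sec. II states the problem and Sec. III describes the two algorithms. The results are in Sec. IV, and Sec. V applies them to the example of [1]. All proofs are in the Appendix.

**Notation.** The norm of $L^p(\rho)$ is $\|\cdot\|_p$, the inner product of $L^2(\rho)$ is $\langle\cdot,\cdot\rangle$, and $\operatorname{osc}h=\sup h-\inf h$. The vector $\zeta$ is standard Gaussian and independent of everything else. The density of $\mathcal N(0,\epsilon I)$ is $\gamma$. For a probability vector $\pi$ on the particles,
$$\operatorname{Cov}_\pi(\Phi,X):=\sum_j\pi_j\Phi_j\Big(X^j-\sum_k\pi_kX^k\Big).$$

## II. Preliminaries

### A. Problem Statement

The particles $X^1,\dots,X^N$, with $N\ge2$, are independent samples from an unknown probability measure $\rho$ on $\mathbb R^d$. The values $\mathsf K(X^i)$ are sought. As in the experiments of [1], errors are measured in the norm
$$\|F\|_N^2:=\frac1N\sum_{i=1}^N|F(X^i)|^2 .$$

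### B. Existence and Uniqueness

Two assumptions are used.

- **Assumption A1:** There is $\lambda_1>0$ such that $\lambda_1\operatorname{Var}_\rho(\psi)\le\|\nabla\psi\|_2^2$ for all locally Lipschitz $\psi$.
- **Assumption A2:** $h\in L^4(\rho)$.

Assumption A1 follows from the hypothesis on $\rho$ in [1]. It implies that $\rho$ has exponential tails [19]. The covariance matrix of $\rho$ is denoted by $\Sigma$.

A *test function* is a smooth $\psi$ with $\psi,\nabla\psi\in L^2(\rho)$. By the Riesz representation theorem, the closure of the gradients of test functions contains exactly one $\mathsf K$ such that
$$\langle \mathsf K,\nabla\psi\rangle=\langle h-\hat h,\psi\rangle\quad\text{for all test functions }\psi. \tag{1}$$
It satisfies $\|\mathsf K\|_2^2\le\lambda_1^{-1}\operatorname{Var}_\rho(h)$. By a cutoff argument, compactly supported test functions give the same closure.

### C. Constant Gain Approximation

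Linear test functions in (1) give
$$\bar{\mathsf K}:=\int\mathsf K\,d\rho=\int(h(x)-\hat h)\,x\,\rho(dx).$$
This is the gain of the ensemble Kalman filter. Its error $\|\mathsf K-\bar{\mathsf K}\|_2$ is the baseline for any nonlinear approximation.

## III. Kernel-based Approximation

Both algorithms build an $N\times N$ Markov matrix $\mathsf M$ and perform $L$ steps of successive approximation:
$$\Phi_0=0,\qquad\Phi_n=\mathsf M\Phi_{n-1}+\epsilon(\mathsf h-\hat h^{(N)}). \tag{2}$$
Here $\mathsf h_i=h(X^i)$ and $\hat h^{(N)}$ is the average of these values. Adding a constant to $h$ or to $\Phi_n$ changes neither of the gains below.

**Diffusion map:** Let $g(x,y)=e^{-|x-y|^2/4\epsilon}$, $g_{ij}=g(X^i,X^j)$ and $n_j=\sum_lg_{jl}$. Algorithm 1 of [1] takes $\mathsf M=\tilde{\mathsf T}$ and returns
$$\text{(G2)}\qquad\tilde{\mathsf T}_{ij}=\frac{g_{ij}n_j^{-1/2}}{\sum_lg_{il}n_l^{-1/2}},\qquad\tilde{\mathsf K}^{(N)}(X^i)=\frac1{2\epsilon}\operatorname{Cov}_{\tilde{\mathsf T}_{i\cdot}}(\Phi_L+\epsilon\mathsf h,X).$$
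Its mean-field Markov operator is
$$\tilde T(x,dy)=\frac{g(x,y)}{m(x)\sqrt{q(y)}}\,\rho(dy),\qquad q(y)=\int g(y,z)\,\rho(dz),$$
where $m(x)$ is the normalizing factor. The mean-field gain $\tilde{\mathsf K}_{\epsilon,L}$ is obtained by using $\tilde T$ in place of $\tilde{\mathsf T}$.

The bias argument of [1] relies on $\tilde T$ inheriting a spectral gap from $\rho$. This can fail under the hypothesis of that paper.

**Proposition 1.** *There is a smooth density $\rho=e^{-V}$ on $\mathbb R$, with $\frac12V'^2-V''\to\infty$ as $|x|\to\infty$, such that for every $\epsilon>0$ the operator $\tilde T$ has no spectral gap in $L^2$ of its invariant probability measure.*

This motivates a different normalization.

**Denoising kernel:** Add Gaussian noise to a particle, and then draw a particle from the posterior given the noisy point. The posterior weights are
$$\pi_j(y)=\frac{\gamma(y-X^j)}{\sum_l\gamma(y-X^l)} .$$
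The resulting Markov matrix $\mathsf M=\mathsf T$ and gain are
$$\text{(G3)}\qquad\mathsf T_{ij}=\mathsf E_\zeta\,\pi_j(X^i+\sqrt\epsilon\zeta),\qquad\mathsf K^{(N)}(X^i)=\frac1\epsilon\,\mathsf E_\zeta\operatorname{Cov}_{\pi(X^i+\sqrt\epsilon\zeta)}(\Phi_L,X).$$
The matrix $\mathsf T$ is symmetric. As $\epsilon\to\infty$ the weights tend to $1/N$, so (G3), like (G2), tends to the empirical constant gain.

To describe the mean-field version, define for a probability measure $\mu$
$$Pv=v*\gamma,\qquad Q_\mu F=\frac{(F\mu)*\gamma}{\mu*\gamma},\qquad T_\mu=PQ_\mu .$$
If $\mu_N$ is the empirical measure, then $\mathsf T$ represents $T_{\mu_N}$ and $\mathsf K^{(N)}=\nabla T_{\mu_N}\Phi_L$. Replacing $\mu_N$ by $\rho$ gives the mean-field gain
$$\mathsf K_{\epsilon,L}=\epsilon\,\nabla\sum_{n=1}^LT_\rho^n(h-\hat h).$$

**Remark 1.** The theorems concern the exact Gaussian expectations in (G3). Averaging over $M$ draws of $\zeta$ approximates each row of $\mathsf T$ with mean-square Euclidean error at most $1/M$, in any dimension.

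## IV. Error Analysis

The error of (G3) consists of a bias $\mathsf K_{\epsilon,L}-\mathsf K$ and a sampling error $\mathsf K^{(N)}-\mathsf K_{\epsilon,L}$.

**Theorem 1 (Bias).** *Assume (A1)–(A2).*

*(i) The limit $\mathsf K_\epsilon=\lim_{L\to\infty}\mathsf K_{\epsilon,L}$ exists, and $\|\mathsf K_{\epsilon,L}-\mathsf K_\epsilon\|_2\le(1+\epsilon\lambda_1)^{-L}\|\mathsf K\|_2$.*

*(ii) For every $\epsilon>0$,*
$$\frac{\epsilon\lambda_1}{2+\epsilon\lambda_1}\,\|\mathsf K-\bar{\mathsf K}\|_2\;\le\;\|\mathsf K_\epsilon-\mathsf K\|_2\;\le\;\|\mathsf K-\bar{\mathsf K}\|_2 .$$

*(iii) As $\epsilon\downarrow0$, $\mathsf K_\epsilon\to\mathsf K$ in $L^2(\rho)$. If $\rho=e^{-V}$ with $\nabla^2V\ge-\kappa I$ and $0\le\kappa\epsilon<1$, then*
$$\|\mathsf K_\epsilon-\mathsf K\|_2^2\le\epsilon\big(\operatorname{Var}_\rho(h)+\kappa\|\mathsf K\|_2^2\big).$$

In the linear Gaussian case $\mathsf K=\bar{\mathsf K}$, so $\mathsf K_\epsilon$ is the Kalman gain for every $\epsilon$. When $\mathsf K\neq\bar{\mathsf K}$, the lower bound shows that halving the error of the constant gain requires $\epsilon\le2/\lambda_1$.

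The sampling error is governed by the single number
$$\beta_N:=\frac1N\,\mathsf E[\operatorname{tr}\mathsf T].$$
It is the probability that one step of the chain returns the particle from which it started.

**Theorem 2 (Variance).** *For every probability measure $\rho$, every bounded $h$, and all $\epsilon$, $L$ and $N$,*
$$\mathsf E\|\mathsf K^{(N)}-\mathsf K_{\epsilon,L}\|_N^2\le4\epsilon L^3(\operatorname{osc}h)^2\,\beta_N, \tag{3}$$
$$\mathsf E\|\mathsf K^{(N)}\|_N^2\le\tfrac12\epsilon L^2(\operatorname{osc}h)^2\,(1-\beta_N). \tag{4}$$
*If $h$ satisfies only (A2), the right-hand sides may be replaced by $32\epsilon L^2\|h-\hat h\|_4^2\sqrt{\beta_N}$ and $6\epsilon L^2\|h-\hat h\|_4^2\sqrt{1-\beta_N}$, respectively.*

**Remark 2.** Write $\gamma_j=\gamma(\cdot-X^j)$, so that $\operatorname{tr}\mathsf T=\int\sum_j\gamma_j^2/\sum_j\gamma_j$.

Adding a particle changes the integrand by at most that particle's $\gamma_j$, so moving a particle changes the trace by at most 2. By McDiarmid's inequality, $N^{-1}\operatorname{tr}\mathsf T$ is within $t/\sqrt N$ of $\beta_N$ with probability at least $1-2e^{-t^2/2}$. The bound (3) can thus be estimated from the particles and used to guide the choice of $\epsilon$.

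If $\rho$ is supported in a unit cube, then $\operatorname{tr}\mathsf T\le\int\max_j\gamma_j\le(1+(2\pi\epsilon)^{-1/2})^d$. With $L$ of order $1/\epsilon$, (3) gives the root-mean-square scaling $N^{-1/2}\epsilon^{-1-d/4}$ predicted in [1].

### A. The Threshold

Let $X\sim\rho$, and let
$$\mathcal I_\epsilon:=I(X;X+\sqrt\epsilon\,\zeta)$$
be the mutual information in nats. By [12, Cor. 1.4] and the Gaussian maximum entropy bound,
$$\frac{\lambda_1\operatorname{tr}\Sigma}{2}\log\Big(1+\frac1{\epsilon\lambda_1}\Big)\le\mathcal I_\epsilon\le\frac{\operatorname{tr}\Sigma}{2\epsilon}. \tag{5}$$

**Theorem 3.** *Consider a sequence of problems $(\rho,h)$, in arbitrary dimensions, that satisfy (A1) with a common $\lambda_1$. Suppose that $\|h-\hat h\|_4$ is bounded and $s:=\operatorname{tr}\Sigma\to\infty$. Fix $\epsilon>0$ and $\delta\in(0,\frac12)$, and let $L\to\infty$ at most polynomially in $s$.*

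*(i) If $\log N\ge\mathcal I_\epsilon+s^{1/2+\delta}$, then $\mathsf E\|\mathsf K^{(N)}-\mathsf K_\epsilon\|_N^2\to0$.*

*(ii) If $\log N\le\mathcal I_\epsilon-s^{1/2+\delta}$, then $\mathsf E\|\mathsf K^{(N)}\|_N^2\to0$.*

By (5), $\mathcal I_\epsilon$ is of order $s$, so the window is negligible in comparison. The particles may be viewed as a random code for the Gaussian channel. The algorithm works when there are too many codewords to decode.

The threshold does not depend on $h$. For the bandwidths $\epsilon\le2/\lambda_1$ needed to halve the error of the constant gain, it is at least $(3/2)^{\lambda_1\operatorname{tr}\Sigma/2}$ particles.

### B. Difference between (G2) and (G3)

The original algorithm has a threshold as well, at a different place. For $\sigma>0$, put
$$\tau=\frac{\sigma^2}{2\epsilon},\qquad u=\frac\tau{1+\tau},\qquad r=1-\frac u2,$$
$$\theta_c=\frac12\log(r+\tau)+\frac u4+\frac{r\tau}{2(r+\tau)}. \tag{6}$$

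**Theorem 4.** *Let $\rho=e^{w}\,\mathcal N(0,\sigma^2I_d)$, where $|w(x)|+|h(x)|\le C_0(1+|x|)$ and $C_0$ does not depend on $d$. Fix $\epsilon>0$. Let $d\to\infty$ with $d^{-1}\log N\to\theta\in[0,\infty)$ and $\log L=o(d)$. Then, in probability,*
$$\|\tilde{\mathsf K}^{(N)}-\tilde{\mathsf K}_{\epsilon,L}\|_N\to0\ \text{ if }\theta>\theta_c,\qquad\|\tilde{\mathsf K}^{(N)}\|_N\to0\ \text{ if }\theta<\theta_c .$$
*Moreover, $\theta_c>\frac12\log(1+\sigma^2/\epsilon)$.*

### C. Comparison with the Constant Gain

Theorems 3 and 4 keep the bandwidth fixed. One might hope to escape them by letting $\epsilon$ depend on $d$ and $N$, or by tuning it to the critical window. The next result excludes this.

**Theorem 5.** *Let $X=(U,\xi)$, where $U$ has a fixed sub-Gaussian law satisfying (A1) and $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of $U$. Let $h$ be a fixed function of $U$ with polynomial growth. Suppose that $d\to\infty$ and $\log N=o(d)$. Then, for every sequence of bandwidths $\epsilon$ and all $L=O(1+1/\epsilon)$,*
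$$\liminf_{d\to\infty}\mathsf E\|\mathsf K^{(N)}-\mathsf K\|_N^2\ge\|\mathsf K-\bar{\mathsf K}\|_2^2 .$$
*The same holds for $\tilde{\mathsf K}^{(N)}$.*

By Theorem 1(i), $O(1+1/\epsilon)$ iterations suffice for the mean-field iteration of (G3) to reach any fixed accuracy.

**Remark 3.** All results concern independent particles, as in [1], and not the interacting filter. The lower bounds apply to these two algorithms, with the stated limits on $L$. They do not cover other estimators, or the exact solution of the fixed-point equation below the threshold.

## V. Example

The numerical study in [1] uses
$$\rho=\tfrac12\mathcal N(-e_1,\sigma^2I)+\tfrac12\mathcal N(e_1,\sigma^2I),\qquad\sigma^2=0.2,\qquad h(x)=x_1 .$$
Assumption A1 holds uniformly in $d$ by tensorization. Theorem 1(iii) applies with $\kappa=\sigma^{-4}$. Theorem 4 applies with $w=\log\cosh(x_1/\sigma^2)-1/(2\sigma^2)$, and Theorem 5 with $U=x_1$.

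Mutual information is additive over independent coordinates, so $\mathcal I_\epsilon=\frac d2\log(1+\sigma^2/\epsilon)+O(1)$. Table I evaluates the two thresholds at bandwidths used in [1].

| $\epsilon$ | 0.1 | 0.2 | 0.4 | 0.8 |
|---|---|---|---|---|
| (G2): $\theta_c$ | 0.619 | 0.383 | 0.218 | 0.117 |
| (G3): $\frac12\log(1+\sigma^2/\epsilon)$ | 0.549 | 0.347 | 0.203 | 0.112 |

*Table I. Critical values of $d^{-1}\log N$, computed from the formulas.*

The exact gain depends on one coordinate only, and the bias does not depend on $d$. Even so, at $\epsilon=0.1$ each uninformative coordinate asymptotically multiplies the number of particles needed by (G2) by about $1.86$.

## Appendix

### A. The denoising kernel

Let $X\sim\mu$ and $Y=X+\sqrt\epsilon\zeta$. Then $Pv=\mathsf E[v(Y)|X]$ and $Q_\mu F=\mathsf E[F(X)|Y]$. These are mutually adjoint contractions between $H_\mu:=L^2(\mu*\gamma)$ and $L^2(\mu)$. Hence $T_\mu$ and $S_\mu:=Q_\mu P$ are self-adjoint with spectrum in $[0,1]$. Define
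$$\mathcal E_\mu(v,v'):=\frac1\epsilon\langle v,(I-S_\mu)v'\rangle_{H_\mu}=\frac1\epsilon\,\mathsf E\operatorname{Cov}(v(Y),v'(Y)\,|\,X),$$
and write $\mathcal E_\mu(v)=\mathcal E_\mu(v,v)$.

**Lemma 1.** *For $v\in H_\mu$, the function $Pv$ is smooth and*
$$\mathcal E_\mu(v)\ge\int\Big(|\nabla Pv|^2+\frac\epsilon2|\nabla^2Pv|_{\rm HS}^2\Big)d\mu .$$

*Proof.* The function $v$ is square integrable against some translate of $\gamma$, which justifies differentiation under the integral. This gives
$$\sqrt\epsilon\,\partial_kPv(x)=\mathsf E[v(x+\sqrt\epsilon\zeta)\zeta_k],\qquad\epsilon\,\partial_k\partial_lPv(x)=\mathsf E[v(x+\sqrt\epsilon\zeta)(\zeta_k\zeta_l-\delta_{kl})].$$
Apply Bessel's inequality to the centered orthonormal system $\zeta_k$, $(\zeta_k^2-1)/\sqrt2$, $\zeta_k\zeta_l$ ($k<l$), and integrate in $x$. ∎

From now on the subscript $\rho$ is omitted, and the subscript $\mu_N$ is shortened to $N$.

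**Lemma 2.** *For bounded $F$, $\ \mathsf E\|(Q_N-Q)F\|_{H_N}^2\le2(\operatorname{osc}F)^2\beta_N$.*

*Proof.* Fix $y$ and put
$$w_j=\frac{\gamma(y-X^j)}{(\rho*\gamma)(y)},\qquad W=\sum_jw_j,\qquad\eta_j=F(X^j)-QF(y).$$
The pairs $(w_j,\eta_j)$ are i.i.d., with $\mathsf Ew_1=1$, $\mathsf Ew_1\eta_1=0$ and $|\eta_1|\le M:=\operatorname{osc}F$. Let $\beta(y)=\mathsf E[w_1^2/W]$. Then
$$\beta_N=\int\beta(y)\,(\rho*\gamma)(y)\,dy, \tag{7}$$
$$\mathsf E\|(Q_N-Q)F\|^2_{H_N}=\int\mathsf E\Big[\frac{(\sum_jw_j\eta_j)^2}{NW}\Big](\rho*\gamma)(y)\,dy .$$
The diagonal terms of the square contribute at most $M^2\beta(y)$ to the inner expectation.

For the other terms, put $\varphi(t)=\mathsf Ee^{-tw_1}$ and $\psi(t)=-\varphi'(t)=\mathsf Ew_1e^{-tw_1}$. The number
$$\mathsf E[w_1\eta_1e^{-tw_1}]=-\mathsf E[w_1\eta_1(1-e^{-tw_1})]$$
is bounded in absolute value both by $M\psi$ and by $M(1-\psi)$. Since $1/W=\int_0^\infty e^{-tW}dt$,
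$$(N-1)\,\mathsf E\frac{w_1\eta_1w_2\eta_2}{W}\le M^2(N-1)\int_0^\infty\psi(1-\psi)\varphi^{N-2}dt=M^2\Big(1-(N-1)\,\mathsf E\frac{w_1w_2}W\Big).$$
Finally, $(N-1)\mathsf E[w_1w_2/W]=\mathsf E[w_1(W-w_1)/W]=1-\beta(y)$. So these terms also contribute at most $M^2\beta(y)$. ∎

The information density is $\iota:=\log\frac{\gamma(Y-X)}{(\rho*\gamma)(Y)}$, with $X\sim\rho$. Its mean is $\mathcal I_\epsilon$.

**Lemma 3.** *For $t>0$,*
$$\beta_N\le\mathsf P(\iota>\log N-t)+e^{-t},\qquad1-\beta_N\le\mathsf P(\iota<\log N+t)+e^{-t}.$$

*Proof.* For every $k>0$,
$$\frac{w_1^2}W\le w_11_{\{w_1>k\}}+k\,\frac{w_1}W,\qquad\frac{w_1(W-w_1)}W\le w_11_{\{w_1<k\}}+\frac{w_1(W-w_1)}k .$$
Take expectations, using $\mathsf E[w_1/W]=1/N$ and $\mathsf E[w_1(W-w_1)]=N-1$, and integrate as in (7). The measure $w_1\,\rho(dx_1)(\rho*\gamma)(y)dy$ is the law of $(X,Y)$, under which $w_1=e^\iota$. Choose $k=Ne^{-t}$ in the first bound and $k=Ne^t$ in the second. ∎

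### B. Proof of Theorem 1

(i) Put $f=h-\hat h$. If $v\in H$ has mean zero, Lemma 1 and (A1) give
$$\|v\|_H^2=\|Pv\|_2^2+\epsilon\mathcal E(v)\ge(1+\epsilon\lambda_1)\|Pv\|_2^2 .$$
Thus $S$ and $T$ have norm at most $(1+\epsilon\lambda_1)^{-1}$ on functions of mean zero, as in [11], [12].

Let $\Phi=\epsilon\sum_{n\ge0}T^nf$, $v_*=Q\Phi$ and $\mathsf K_\epsilon=\nabla Pv_*$. Then $(I-S)v_*=\epsilon Qf$. By Lemma 1, $Pv$ is a test function for every $v\in H$, so (1) gives
$$\mathcal E(v_*,v)=\langle f,Pv\rangle=\langle\mathsf K,\nabla Pv\rangle,\qquad v\in H. \tag{8}$$
In particular $\|\mathsf K_\epsilon\|_2^2\le\mathcal E(v_*)=\langle\mathsf K,\mathsf K_\epsilon\rangle$, and hence $\mathcal E(v_*)\le\|\mathsf K\|_2^2$. Since $\mathsf K_\epsilon-\mathsf K_{\epsilon,L}=\nabla PS^Lv_*$, part (i) follows from Lemma 1 and the spectral theorem.

(ii) The same relations give
$$\|\mathsf K_\epsilon-\mathsf K\|_2^2\le\|\mathsf K\|_2^2-\mathcal E(v_*),\qquad\mathcal E(v_*)=\max_{v\in H}\big[2\langle\mathsf K,\nabla Pv\rangle-\mathcal E(v)\big]. \tag{9}$$
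The choice $v(y)=\bar{\mathsf K}\cdot y$ shows that $\mathcal E(v_*)\ge|\bar{\mathsf K}|^2$. This proves the upper bound.

Linear functions $v$ in (8) show that $\int\mathsf K_\epsilon\,d\rho=\bar{\mathsf K}$. Lemma 1, together with (A1) for each component of $\mathsf K_\epsilon$, therefore gives
$$\langle\mathsf K-\bar{\mathsf K},\mathsf K_\epsilon-\bar{\mathsf K}\rangle=\mathcal E(v_*)-|\bar{\mathsf K}|^2\ge\Big(1+\frac{\epsilon\lambda_1}2\Big)\|\mathsf K_\epsilon-\bar{\mathsf K}\|_2^2 .$$
Hence $\|\mathsf K_\epsilon-\bar{\mathsf K}\|_2\le\frac2{2+\epsilon\lambda_1}\|\mathsf K-\bar{\mathsf K}\|_2$, and the lower bound follows from the triangle inequality.

(iii) For $v\in C_c^\infty$, we have $\nabla Pv\to\nabla v$ and $\mathcal E(v)\to\|\nabla v\|_2^2$ as $\epsilon\downarrow0$. By (9), $\limsup\|\mathsf K_\epsilon-\mathsf K\|_2\le\|\mathsf K-\nabla v\|_2$, and the right side can be made arbitrarily small.

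If $\nabla^2V\ge-\kappa I$, the law of $X$ given $Y$ is $(\epsilon^{-1}-\kappa)$-strongly log-concave. It satisfies (A1) with that constant [19], so for every test function $\psi$,
$$\langle\psi,(I-T)\psi\rangle=\mathsf E\operatorname{Var}(\psi(X)|Y)\le\frac\epsilon{1-\kappa\epsilon}\|\nabla\psi\|_2^2 .$$
Since $(I-T)\Phi=\epsilon f$,
$$\langle f,\Phi\rangle\ge\sup_\psi\Big[2\langle f,\psi\rangle-\frac{\|\nabla\psi\|_2^2}{1-\kappa\epsilon}\Big]=(1-\kappa\epsilon)\|\mathsf K\|_2^2 .$$
Now insert $\mathcal E(v_*)=\langle f,T\Phi\rangle=\langle f,\Phi\rangle-\epsilon\|f\|_2^2$ into (9). ∎

### C. Proof of Theorem 2

Constants do not affect the gains, so the centering in (2) is dropped. Let
$$\Phi_n=\epsilon\sum_{k<n}T^kh,\qquad\Phi_n^N=\epsilon\sum_{k<n}T_N^kh,\qquad\Delta_n=Q_N\Phi^N_n-Q\Phi_n .$$
Then $\mathsf K^{(N)}-\mathsf K_{\epsilon,L}=\nabla P\Delta_L$. Since $\Phi_n^N-\Phi_n=P\Delta_{n-1}$, we have $\Delta_n=S_N\Delta_{n-1}+(Q_N-Q)\Phi_n$, and so
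$$\Delta_L=\sum_{k=0}^{L-1}S_N^k(Q_N-Q)\Phi_{L-k}.$$
Apply Lemma 1 to $\mu_N$, and use $t^{2k}(1-t)\le1/(2k+1)$ on $[0,1]$:
$$\sqrt\epsilon\,\|\nabla P\Delta_L\|_N\le\sum_{k=0}^{L-1}\frac{\|(Q_N-Q)\Phi_{L-k}\|_{H_N}}{\sqrt{2k+1}} .$$
The functions $\Phi_n$ are deterministic and satisfy $\operatorname{osc}\Phi_n\le\epsilon L\operatorname{osc}h$. Also $\sum_{k<L}(2k+1)^{-1/2}\le\sqrt{2L}$. Lemma 2 and Minkowski's inequality now give (3).

Lemma 1 also gives $\|\mathsf K^{(N)}\|_N^2\le\epsilon\langle h,A(T_N)h\rangle_{L^2(\mu_N)}$, where
$$A(t)=t(1-t)\Big(\sum_{k<L}t^k\Big)^2\le\min\{L,\;L^2(1-t)\}. \tag{10}$$
The bound (4) follows because
$$\langle h,(I-T_N)h\rangle_{L^2(\mu_N)}=\frac1{2N}\sum_{i,j}\mathsf T_{ij}(\mathsf h_i-\mathsf h_j)^2\le\frac{(\operatorname{osc}h)^2}2\Big(1-\frac{\operatorname{tr}\mathsf T}N\Big).$$

For unbounded $h$, write $f=h-\hat h=f1_{\{|f|\le M\}}+f_2$, so that $\|f_2\|_2^2\le\|f\|_4^4/M^2$. Both gains are linear in $f$. By (10) and its analogue for $\rho$, the gains of $f_2$ have mean square at most $\epsilon L\|f_2\|_2^2$. The left sides of (3) and (4) are therefore at most
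$$32\epsilon L^3M^2\beta_N+\frac{8\epsilon L\|f\|_4^4}{M^2}\qquad\text{and}\qquad4\epsilon L^2M^2(1-\beta_N)+\frac{2\epsilon L\|f\|_4^4}{M^2}.$$
Take $M^2=\|f\|_4^2/(2L\sqrt{\beta_N})$ in the first and $M^2=\|f\|_4^2/\sqrt{1-\beta_N}$ in the second. ∎

### D. Proof of Theorem 3

It remains to show that (A1) makes $\iota$ concentrate. Let $p\ge2$ be a power of two. Applying (A1) to $|F|^{p/2}$ and using Hölder's inequality gives $\|F\|_p^2\le\|F\|_{p/2}^2+\frac{p^2}{4\lambda_1}\|\nabla F\|_p^2$. By iteration,
$$\Big\|F-\int F\,d\rho\Big\|_p\le p\,\lambda_1^{-1/2}\|\nabla F\|_p . \tag{11}$$
The standard Gaussian measure satisfies (11) with $\lambda_1=1$. Below, $\|\cdot\|_p$ also denotes the norm of a random variable.

Let $\hat x(y)=\mathsf E[X|Y=y]$, so that $\nabla\log(\rho*\gamma)(y)=(\hat x(y)-y)/\epsilon$. Regard $\iota$ as a function of $(X,\zeta)$, and put $j(X)=\mathsf E[\iota|X]$. Differentiation gives
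$$\nabla_\zeta\iota=\frac{X-\hat x(Y)}{\sqrt\epsilon},\qquad\nabla j(X)=\frac{\mathsf E[X-\hat x(Y)\,|\,X]}\epsilon .$$
By Jensen's inequality, and by (11) for $F(x)=|x-\mathsf EX|$,
$$\|X-\hat x(Y)\|_p\le2\|X-\mathsf EX\|_p\le2\big(\sqrt s+p\lambda_1^{-1/2}\big).$$
Apply (11) to $\iota$ in the variable $\zeta$, and then to $j$. This yields
$$\|\iota-\mathcal I_\epsilon\|_p\le2p\big(\epsilon^{-1/2}+\epsilon^{-1}\lambda_1^{-1/2}\big)\big(\sqrt s+p\lambda_1^{-1/2}\big).$$
Hence $\mathsf P(|\iota-\mathcal I_\epsilon|>\frac12s^{1/2+\delta})=O(s^{-\delta p})$ for every such $p$.

Take $t=\frac12s^{1/2+\delta}$ in Lemma 3. Then $\beta_N$ in case (i), and $1-\beta_N$ in case (ii), decays faster than every power of $s$. The $L^4$ bounds of Theorem 2, together with Theorem 1(i), complete the proof. ∎

### E. Proof of Theorem 4

Rescale so that $\sigma=1$ and $g(x,y)=e^{-\tau|x-y|^2/2}$. The positive constants $c,C$ do not depend on $d$ and may change from line to line. Throughout, $d$ is large.

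**Mean-field estimates:** For $w=0$, Gaussian integration gives
$$q(x)=(1+\tau)^{-d/2}e^{-u|x|^2/2},\qquad m(x)=\frac{(1+\tau)^{d/4}}{(r+\tau)^{d/2}}\exp\Big(-\frac{r\tau|x|^2}{2(r+\tau)}\Big),$$
$$\tilde T(x,\cdot)=\mathcal N\Big(\frac{\tau x}{r+\tau},\frac I{r+\tau}\Big).$$
Thus $\theta_c=-d^{-1}\int\log(m\sqrt q)\,d\rho$. The arithmetic–geometric mean inequality gives $\int m\,q^{-1/2}d\rho\le1$. By Jensen's inequality,
$$\theta_c\ge-\frac1d\int\log q\,d\rho=\frac12\log(1+\tau)+\frac u2>\frac12\log\big((1+\tau)(1+u)\big)=\frac12\log(1+2\tau).$$
This proves the last assertion of the theorem.

The chain moves inward from the typical sphere. Indeed, $r(1-r)<u$, which is equivalent to
$$\frac{\tau^2}{(r+\tau)^2}+\frac1{r+\tau}<1. \tag{12}$$

For general $w$, note that $\mathsf Ee^{\pm C|z+b\zeta|}=e^{O(|z|+\sqrt d)}$ for fixed $b$. So $q(x)$ and $m(x)$ change by factors $e^{O(|x|+\sqrt d)}$, and the transition density changes by a factor $e^{O(|x|+|y|+\sqrt d)}$.

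Fix $\delta\in(0,1)$ and let $G=\{|x|^2\le(1+\delta)d\}$. Gaussian concentration and (12) give
$$\rho\big(\big||x|^2-d\big|>\delta d\big)\le e^{-cd},\qquad\sup_{x\in G}\int_{G^c}(d+|y|^2)\,\tilde T(x,dy)\le e^{-cd}. \tag{13}$$
Gaussian tail bounds also give $\int|y-\frac{\tau x}{r+\tau}|^2\,\tilde T(x,dy)\le C(d+|x|)$ for all $x$. Hence $\int|y|\,\tilde T(x,dy)\le(1-c)|x|+C\sqrt d$, and therefore $|\tilde T^nh(x)|\le C(|x|+\sqrt d)$ for all $n$.

**Degrees:** Write $q_j=q(X^j)$ and $m_j=m(X^j)$. Given $X^j$, the variable $n_j-1$ is a sum of i.i.d. terms in $[0,1]$ with mean $q_j$. By Bernstein's inequality and a union bound, there is an event $E_1$ with $\mathsf P(E_1)\to1$ on which, for all $j$,
$$|X^j|\le C\sqrt d,\qquad|n_j-Nq_j|\le C\big(\sqrt{dNq_j}+d\big). \tag{14}$$
Since $n_j\ge1$, it follows that $Nq_j/(Cd)\le n_j\le Cd(1+Nq_j)$. Writing the covariance in (G2) as a sum over pairs shows that, on $E_1$,
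$$|\tilde{\mathsf K}^{(N)}(X^i)|\le CLd\,(1-\tilde{\mathsf T}_{ii}),\qquad|\tilde{\mathsf K}_{\epsilon,L}(X^i)|\le CLd. \tag{15}$$

**The case $\theta<\theta_c$:** On $E_1$,
$$1-\tilde{\mathsf T}_{ii}\le\sqrt{n_i}\sum_{j\ne i}\frac{g_{ij}}{\sqrt{n_j}}\le Cd\sqrt{1+Nq_i}\,\sum_{j\ne i}g_{ij}\min\{1,(Nq_j)^{-1/2}\}.$$
Given $X^i$, the last sum has mean at most $\min\{Nq_i,\sqrt Nm_i\}$. Put $z_i=Nm_i\sqrt{q_i}$. Separating the cases $Nq_i\ge1$ and $Nq_i<1$ gives
$$\sqrt{1+Nq_i}\,\min\{Nq_i,\sqrt Nm_i\}\le\sqrt2\,\big(z_i+z_i^{2/3}\big).$$
For small $\delta$, we have $z_i\le e^{-cd}$ whenever $(1-\delta)d\le|X^i|^2\le Cd$. By (13), $\mathsf E[(1-\tilde{\mathsf T}_{ii})1_{E_1}]\le e^{-cd}$, and (15) gives the claim.

**The case $\theta>\theta_c$:** Choose $\delta$ so small that $Nq(y)\ge e^{cd}$ and $Nm(x)\sqrt{q(y)}\ge e^{cd}$ for all $x,y\in G$. This is possible by the mean-field estimates. Let
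$$J=\{i:X^i\in G\},\qquad\omega_{ij}=\frac{g_{ij}}{Nm_i\sqrt{q_j}}=\frac1N\frac{d\tilde T(X^i,\cdot)}{d\rho}(X^j).$$
Then $\omega_{ij}\le e^{-cd}$ for $i,j\in J$.

Let $\mathcal F$ consist of the $e^{o(d)}$ functions $1$, $y_k$, $\tilde T^nh$ and $y_k\tilde T^nh$, for $k\le d$ and $n<L$. Apply Bernstein's inequality given $X^i$, then (13) and a union bound. This produces an event $E_2$ with $\mathsf P(E_2)\to1$ on which
$$\Big|\sum_{j\in J}\omega_{ij}F(X^j)-\tilde TF(X^i)\Big|\le e^{-cd}\qquad(i\in J,\ F\in\mathcal F).$$
The event $E_2$ depends only on $J$ and on the particles in $G$.

Row $i$ of $\tilde{\mathsf T}$ is proportional to $\omega_{ij}(Nq_j/n_j)^{1/2}$. By (14), the last factor is $1+O(e^{-cd})$ for $j\in J$, and it is at most $C\sqrt d$ for all $j$. So on $E_1\cap E_2$, for all $i$ and all $F\in\mathcal F$,
$$|(\tilde{\mathsf T}F)_i-\tilde TF(X^i)|\le\chi_i:=e^{-cd}+Cd\Big(1_{\{i\notin J\}}+\sum_{j\notin J}\tilde{\mathsf T}_{ij}\Big). \tag{16}$$

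Run the chain $\tilde{\mathsf T}$ from a uniformly chosen particle. Let $p_{\rm exit}$ be the probability that it visits $J^c$ by time $L+1$. Let $\nu_n=N^{-1}\mathbf 1^\top\omega_J^n$, where $\omega_J$ is the restriction of $\omega$ to $J\times J$. On $E_1\cap E_2$,
$$p_{\rm exit}\le\frac{|J^c|}N+C\sqrt d\sum_{n\le L}\sum_{i\in J}\nu_n(i)\sum_{j\notin J}\omega_{ij}.$$
On $E_2$, each $\nu_n$ has total mass at most 2.

Condition on $J$ and on the particles in $G$. This fixes $\nu_n$ and $E_2$. For $i\in J$ and $j\notin J$, the conditional mean of $\omega_{ij}$ is $\tilde T(X^i,G^c)/(N\rho(G^c))$. Since $\mathsf E|J^c|=N\rho(G^c)$, (13) gives $\mathsf E[p_{\rm exit}1_{E_1\cap E_2}]\le e^{-cd}$.

Finally, combine (16) with the identity
$$\tilde{\mathsf T}^nh-\tilde T^nh=\sum_{l<n}\tilde{\mathsf T}^l(\tilde{\mathsf T}-\tilde T)\tilde T^{n-1-l}h,$$
evaluated at the particles. Substitution in (G2) gives
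$$|\tilde{\mathsf K}^{(N)}(X^i)-\tilde{\mathsf K}_{\epsilon,L}(X^i)|\le CLd\sum_{l\le L}(\tilde{\mathsf T}^l\chi)_i .$$
The average of the right side over $i$ is at most $CL^2d\,(e^{-cd}+d\,p_{\rm exit})$. This is exponentially small with probability tending to one. By (15), so is the average of the squared errors. ∎

### F. Proof of Theorem 5

We may assume that $\sigma=1$, $\mathsf EU=0$, $\mathsf Eh=0$ and $\operatorname{Var}h>0$. By (1) and independence, $\mathsf K-\bar{\mathsf K}=(v(U),0)$ for a function $v$ with $\mathsf Ev=0$ that does not depend on $d$.

Let $(k_U,k_\xi)$ be the output of either algorithm at $X^1$. By exchangeability, it suffices to bound the error at this particle. There is $\eta=O(\sqrt{\log(Nd)/d})\to0$ such that the event
$$E=\big\{|\xi^i\cdot\xi^j-d\,\delta_{ij}|\le\eta d\ \text{ for all }i,j\big\}$$
has probability tending to one. This event is independent of the $U^i$. Expanding the square, the mean-square error is therefore at least
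$$\mathsf P(E)\|v\|_2^2-2\,\mathsf E[1_E\,k_U\cdot v(U^1)].$$
It suffices to show that the last expectation tends to zero along every subsequence on which the error is bounded. We may also assume that $\epsilon$ is either bounded or tends to infinity.

**Bounded $\epsilon$:** On $E$, distinct particles satisfy $|X^i-X^j|^2\ge d$. We have
$$\tilde{\mathsf T}_{1j}\le\sqrt N g_{1j},\qquad\mathsf T_{1j}\le\int\sqrt{\gamma_1\gamma_j}=e^{-|X^1-X^j|^2/8\epsilon}.$$
In both cases,
$$|k_U|\le CLN^{3/2}e^{-d/8\epsilon}\max_j|h(U^j)|\max_j|U^j|.$$
The right side tends to zero in $L^2$, because $\log N=o(d)$ and $L=O(1/\epsilon)$.

**The case $\epsilon\to\infty$:** Now $L$ is bounded. Expanding (2) and the covariance shows that both algorithms have the form
$$(k_U,k_\xi)=\sum_{j,l}C_{jl}\,h(U^j)X^l .$$
The array $C$ is a difference of two nonnegative arrays of total mass at most $L+1$. Their entries are sums or integrals of products of boundedly many weights $\tilde{\mathsf T}_{ij}$ or $\pi_j(X^i+\sqrt\epsilon\zeta)$. Let $C^0$ be the same array computed from the particles $(0,\xi^i)$.

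Condition on all the $\xi^i$ and, for (G3), on the $\xi$-components of the noise. Passing from $C^0$ to $C$ multiplies the unnormalized weights by
$$e^{-|U^i-U^j|^2/4\epsilon}\qquad\text{or}\qquad e^{\zeta_U\cdot(U^j-U^i)/\sqrt\epsilon-|U^i-U^j|^2/2\epsilon}.$$
Since $U$ is sub-Gaussian, these factors and their reciprocals tend to 1 in every $L^p$, uniformly in $i,j$. This property is preserved by products and square roots. It is also preserved by convex combinations with deterministic coefficients, using Jensen's inequality for the reciprocal. Hence, uniformly in $\boldsymbol\xi=(\xi^i)$,
$$\sum_{j,l}\mathsf E\big[|C_{jl}-C^0_{jl}|^p\,\big|\,\boldsymbol\xi\big]^{1/p}\to0\quad\text{for every }p .$$

The variables $U$, $h$ and $v$ are centered, so $\mathsf E[h(U^j)U^l\cdot v(U^1)]$ vanishes unless $j=l=1$. By Hölder's inequality,
$$\mathsf E[k_U\cdot v(U^1)\,|\,\boldsymbol\xi]=C^0_{11}\,\mathsf E[h(U)\,U\cdot v(U)]+o(1). \tag{17}$$
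Similarly, on $E$,
$$\mathsf E\Big[h(U^1)\frac{k_\xi\cdot\xi^1}d\,\Big|\,\boldsymbol\xi\Big]=\operatorname{Var}(h)\sum_lC^0_{1l}\frac{\xi^l\cdot\xi^1}d+o(1)=\operatorname{Var}(h)\,C^0_{11}+o(1).$$
The left side has $L^1$ norm $O\big((\mathsf E|k_\xi|^2/d)^{1/2}\big)$. This tends to zero, because $\mathsf E|k_\xi|^2$ is at most the mean-square error. Hence $\mathsf E[1_E|C^0_{11}|]\to0$, and (17) completes the proof. ∎

### G. Proof of Proposition 1

Let $\psi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Choose it convex on $[\frac12,\infty)$, with $\psi(\frac12)=\frac12$. For $k\ge1$, put
$$x_k=2^{3^k},\qquad D_k=x_k^3,\qquad\psi_k(x)=e^{-D_k/2}+(1-e^{-D_k/2})\psi(x-x_k).$$
Define $\rho\propto e^{-V_0}\prod_k\psi_k^2$, where $V_0=(1+x^2)^{3/4}$. The steps occur on disjoint intervals on which $V_0'>0$. Therefore
$$\tfrac12V'^2-V''\ge\tfrac12V_0'^2-V_0''+2\sum_k\frac{\psi_k''}{\psi_k}\ge\tfrac12V_0'^2-C\to\infty .$$

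Fix $\epsilon$ and put $f=\rho/\sqrt q$. Up to a constant, the joint law of two successive states of the stationary chain is
$$\Gamma(dx,dy)=f(x)g(x,y)f(y)\,dx\,dy .$$
Bounding $q$ below by the contribution of a single unit interval gives
$$\int_j^{j+1}f\le C\rho([j,j+1])^{1/2}\quad(j\in\mathbb Z),\qquad f(x)\le C\rho(x)e^{x^2/8\epsilon}\quad(x\ge1). \tag{18}$$
In particular, $f$ is integrable.

Let $k\to\infty$, and write $D=D_k$, $b=x_k+1=o(\sqrt D)$ and $a=\sqrt{2\epsilon D}$. Then $\rho((b,\infty))\le Ce^{-D}$, and $\rho=e^{-D+o(D)}$ on $[b,2a+1]$. By (18),
$$\int_a^\infty f\le Ce^{-D/2},\qquad\int_b^af\le Ce^{-3D/4}.$$
Also by (18), $g(x,y)f(y)\le\rho(y)e^{-D/4+o(D)}$ for $x\le b$ and $y>a$. Therefore
$$\Gamma\big((-\infty,a]\times(a,\infty)\big)\le e^{-5D/4+o(D)} .$$

On $[2a,2a+1]$ we have $q\le Ce^{-D}$, and hence $f\ge e^{-D/2+o(D)}$. So the stationary mass of $(a,\infty)$ is at least $e^{-D+o(D)}$, while it tends to zero. The Rayleigh quotient of the centered indicator of $(a,\infty)$ is thus at most $e^{-D/4+o(D)}$, which tends to zero. ∎
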